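# Interpolation and Definitional Proof Irrelevance in the Eigenius Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Two branches of a typed knowledge store may extend a common environment by unrelated declarations and later be merged. This paper asks whether what one branch contributes to a theorem of the other can always be stated in the vocabulary they share. In higher-order logic one quantifies the private symbols away. In the kernel type theory of Eigenius (Will 2026) that argument fails, because an inductive declaration carries computation rules, and a computation rule cannot be assumed as a hypothesis.

Two theorems are proved for the logical core of the kernel. Both assume that the base environment declares the kernel's axiom of proof irrelevance, and both allow arbitrary further axioms. First, Craig–Robinson interpolation holds for the merge of any two extensions with disjoint new names. Second, making proof irrelevance a rule of conversion proves no new kernel sentence. The earlier elimination of that rule goes through function extensionality; the theorems here assume neither extensionality, nor η, nor normalization. Both follow from a quotient of the kernel by identities between closed terms.

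## 1 Introduction

Will (2026) organizes a dependent type theory as an institution whose signatures are global environments. The theory has an impredicative universe of propositions, cumulative data universes, inductive families, and untyped conversion without η. Because the store must keep proofs distinct, proof irrelevance enters as an axiom:

irrel : ΠP:Prop. Πp q:P. Id P p q.

This paper shows that the axiom makes the institution modular, and that choosing it over the conversion rule loses no theorem.

### 1.1 Merging two environments

Suppose that environments S₁ and S₂ extend S₀, and that their merge proves a sentence φ of S₂. An *interpolant* is a sentence of S₀ that S₁ proves and from which S₂ derives φ. It lets the second branch use the first without importing its declarations.

The obvious candidate asserts that objects with the types of the private constants of S₁ exist. Suppose, however, that S₁ declares Bool, and let T be the family defined by recursion with T true ≡ A. A proof may then use an element of T true as an element of A. Once the recursor is replaced by a variable, this use is ill typed. It may occur under binders, in a statement, or in a later inductive declaration.

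The interpolants constructed here state each computation rule as an identity between closed functions. For Bool they assert the existence of a type with elements t, f and an eliminator r such that

(λC a b. r C a b t) = (λC a b. a) and (λC a b. r C a b f) = (λC a b. b).

The main task is to show that such identities can replace every use of conversion. The same method removes definitional proof irrelevance. If p and q prove P in a context Γ, then λΓ.p and λΓ.q are closed proofs of the proposition ΠΓ.P, and irrel identifies them.

### 1.2 Results from related theories

**Conservativity.** Hofmann (1995) eliminates equality reflection using uniqueness of identity proofs and function extensionality. Oury (2005), Winterhalter, Sozeau and Tabareau (2019), and Kapulkin and Li (2023) also assume both. Vaishnav (2025) eliminates definitional proof irrelevance from Lean by a special case of that translation; see also Blanqui and Vaishnav (2026). The kernel has no function extensionality, so these results do not apply to it. The quotient of Section 5 follows Hofmann's and is a fibrant congruence in the sense of Bocquet (2020). The new ingredient is to compare open terms through their closed abstractions.

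**Explicit presentations.** Sections 3 and 4 adapt known methods to the kernel. Elaboration into annotated syntax is due to Streicher (1991), and Assaf (2014) and Coquand and Sterbac (2026) extend it to cumulative universes. Confluence for typed equality is developed by Adams (2006), Siles and Herbelin (2012), and Felicissimo and Winterhalter (2026). Carneiro et al. (2026) obtain injectivity of type formers by domain theory. The parallel reduction used below is Aczel's (1978). The frames of Lemma 4.1 adapt the observations in Will's proof of sort agreement.

**Interpolation.** Diaconescu (2008) treats interpolation in institutions and its consequences for modularity. Čubrić (1994) and Lennon-Bertrand and Saurin (2026) prove proof-relevant interpolation for simply typed calculi, where equations do not affect typing. I know of no earlier interpolation theorem that removes private inductive declarations together with their definitional equations.

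## 2 The kernel and the main theorems

**The kernel.** Write K for the declarative system of Will (2026, Chapter 2). Its terms are built from variables, constants, Sort ℓ, Π, λx:A.b, application, Σ, unannotated pairs, projections, Id A a b, refl a, and J a C d b p. Conversion ≡ is joinability under β, the projection and J rules, δ, and ι. Subsumption is generated by conversion, by Sort m ≤ Sort n for 1 ≤ m ≤ n (S-Cum), and by covariance of Π in its codomain (S-Π).

A constructor field is *forced* if it is a result index, at the type of that index. The ι-rule reads a forced field from the index argument of the recursor. A family in Prop eliminates into data only if it is a *subsingleton*: it has at most one constructor, and each field is forced or is a proof.

From Will (2026, Chapter 2 and Appendix A) we use weakening, substitution, level instantiation, validity, generation, confluence, and the derivation of Streicher's axiom K from irrel.

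A *signature* is a well-formed environment. A *sentence* is a closed term of type Prop in K, without level parameters. Φ ⊢_S φ means that φ has a proof in K over S from finitely many hypotheses in Φ.

**Definition 2.1 (Definitional proof irrelevance).** K⁺ extends K by a judgment Γ ⊢ a ≐ b : A. It is generated by symmetry, transitivity, the congruence version of every typing rule, and two base cases:

1. a ≐ b : A, whenever a and b have type A and a ≡ b;
2. p ≐ q : P, whenever p and q have type P and P : Prop.

Every rule of K with a premise A ≡ B may use A ≐ B : Sort ℓ in its place. Write ⊢⁺ for entailment between kernel sentences with proofs in K⁺.

**Theorem 2.2 (Conservativity).** *If S declares irrel and Φ ⊢⁺_S φ, then Φ ⊢_S φ.*

**Theorem 2.3 (Interpolation).** *Let S₀ declare irrel. Let S₁ = S₀,E₁ and S₂ = S₀,E₂ be signatures, where E₁ and E₂ bind disjoint names, and let S = S₀,E₁,E₂. Let Φᵢ be a set of sentences of Sᵢ, and let φ be a sentence of S₂. If Φ₁ ∪ Φ₂ ⊢_S φ, or merely Φ₁ ∪ Φ₂ ⊢⁺_S φ, then there is a sentence ψ of S₀ with*

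Φ₁ ⊢_{S₁} ψ and Φ₂ ∪ {ψ} ⊢_{S₂} φ.

**Conventions.** All levels below are closed. We identify them with numerals and regard each level instance of a constant as a separate constant. Ascriptions (a : A) are ignored, since conversion is joinability after deleting them (Will 2026, §6.1).

Kernel derivations are taken with redundant premises: the types named in a rule are well formed, and the base point of J is typed. This leaves the derivable judgments unchanged. Indeed, substitution, validity and generation hold for the enlarged rules by the same inductions, and they supply the added premises.

**Definition 2.4 (Fragment).** A *fragment* of a signature is a finite list of constants and of δ- and ι-rules, each accompanied by kernel derivations that use only earlier items.

- For a constant, the derivation shows that its declared type is a type.
- For a rule, the derivations give both sides a common type in the *pattern context*. This context is empty for δ. For ι it lists the parameters, motive, minor premises and fields. For a subsingleton, the derivations also show that the unforced fields are proofs.

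A derivation lies *within* a fragment if it uses only items of the fragment, also in the reductions that witness its conversions.

Any finitely many derivations lie within a fragment. Collect the items they use, type each by instantiating the derivations for its declaration, and repeat. This terminates because declarations refer only backwards. Within an inductive declaration the order is family, constructors, recursor, ι-rules; the two sides of an ι-rule are typed directly from the types of these constants.

Each argument below concerns one fragment and finitely many derivations within it. Fix N ≥ 1 bounding the levels of all sorts in them.

## 3 An explicit calculus

The quotient of Section 5 need not have injective type formers, so it cannot interpret an application whose domain and codomain are left implicit. We therefore pass through a calculus X that records all such data.

### 3.1 Syntax and equations

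X has judgments for types, terms, and typed equality ≅. Its types are

U_n (0 ≤ n ≤ N), El_n(a) (n ∈ {0,N} and a : U_n), Π(A,B), Σ(A,B),

where B is a type over x:A. Its terms are variables, constants, and the following.

| Term | Arguments | Type |
|---|---|---|
| u_{m,n} | m < n | U_n |
| pi_{i,j}(a,b), sig_{i,j}(a,b) | a : U_i; x:El_i(a) ⊢ b : U_j | U_n |
| all(A,b) | x:A ⊢ b : U₀ | U₀ |
| id(A,a,b) | a, b : A | U₀ |
| lam(A,B,b) | x:A ⊢ b : B | Π(A,B) |
| app(A,B,f,a) | f : Π(A,B); a : A | B[a] |
| pair(A,B,a,b) | a : A; b : B[a] | Σ(A,B) |
| fst(A,B,p), snd(A,B,p) | p : Σ(A,B) | A, B[fst(A,B,p)] |
| refl(A,a) | a : A | El₀ id(A,a,a) |
| J_v(A,a,C,d,b,p) | as in K, with motive into U_v; v ∈ {0,N} | El_v(C b p) |
| ↑_n(Δ,f) | f : ΠΔ.U_n; 1 ≤ n < N | ΠΔ.U_{n+1} |

In the second row n = max(i,j) and i, j ∈ {0,n}, and j ≠ 0 for pi. The first four rows are *codes*. The last is a *lift*, and its telescope Δ may be empty. For 0 < n < N, El_n(a) abbreviates El_{n+1}(↑_n a).

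X has the conversion rule, and ≅ is the congruence generated by the well-typed instances of the following equations.

- **(X1)** El_N(u_{m,N}) = U_m and El₀ all(A,b) = Π(A, El₀ b). For n ∈ {0,N}, El_n pi_{i,j}(a,b) = Π(El_i a, El_j b), and likewise for sig and Σ.
- **(X2)** ↑_n u_{m,n} = u_{m,n+1}. The lift of a pi or sig code of level n is obtained by lifting its components of level n.
- **(X3)** Lifts commute with abstraction and application:

  ↑_n((x:A,Δ), lam(A, ΠΔ.U_n, b)) = lam(A, ΠΔ.U_{n+1}, ↑_n(Δ,b)),

  app(A, ΠΔ.U_{n+1}, ↑_n((x:A,Δ), f), a) = ↑_n(Δ[a], app(A, ΠΔ.U_n, f, a)).
- **(X4)** The rules for β, the projections, and J at refl, with matching annotations.
- **(X5)** The δ- and ι-rules of the fragment.
- **(X6)** p = q, for p, q : El₀(a).

The *erasure* |t| deletes El, lifts, and the annotations absent from kernel syntax. It sends codes to the corresponding kernel formers and U_n to Sort n.

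Each constant has an X-type that erases to its declared type. Each rule in (X5) has a context and two sides l, r of a common type, which erase to those of the kernel rule. All are well formed over the earlier items. For ι we require l to be *plain*: there is no lift on or around the spines of the recursor and the constructor, or around a variable at the position from which the kernel reads it. Proposition 4.3 supplies such data.

Every symbol has one typing rule and records all the metavariables of that rule. The usual inductions therefore give weakening, substitution, context conversion, well-formedness of both sides of an equation, inversion of typing, and uniqueness of types up to ≅. Haselwarter and Bauer (2023) give the general statements.

**Marks.** Give El₀(a) the mark 0, and give U_n and El_N(a) the mark 1. Give Π(A,B) the mark of B, and Σ(A,B) the larger mark of its components. Substitution and ≅ preserve marks. A *proof* is a term whose type has mark 0. By (X1) every such type equals some El₀(a), so two proofs of the same type are equal.

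### 3.2 Confluence

The *skeleton* of a left-hand side in (X1)–(X4) consists of its head symbol and the head symbol of its principal argument. For δ it is the constant, and for ι it consists of the two spines. The subexpressions attached to the skeleton are its *leaves*.

Every metavariable occurs as a leaf, and we choose one such leaf for each. For J we choose leaves outside refl, for the telescope in (X3) those in the lift, and for ι those that the kernel reads.

Two eliminations can take a proof as principal argument without being proofs: J_N, and the recursor of a subsingleton. For these we remove the principal argument from the skeleton and treat it as a leaf. The metavariables that thereby lose their chosen leaf are unforced fields, hence proofs. Call them *free*.

**Definition 3.1.** Let t be a well-formed type or term that is not a proof. Write t ▷ rθ if, for an equation l = r of (X1)–(X5):

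1. t has the skeleton of l;
2. θ is a well-typed instantiation that sends each non-free metavariable to its chosen leaf in t;
3. each leaf of t is equal (≅) to the corresponding leaf of lθ.

*Parallel reduction* ⇒, on well-formed expressions in a context, is generated by four clauses, where op is any symbol:

- (a) p ⇒ q for proofs of the same type;
- (b) x ⇒ x;
- (c) op(t̄) ⇒ op(s̄) if t̄ ⇒ s̄;
- (d) op(t̄) ⇒ w if t̄ ⇒ s̄ and op(s̄) ▷ w.

**Lemma 3.2 (Confluence).** *The relation ⇒ has the diamond property, and the equivalence relation it generates is ≅.*

*Proof.* By congruence, ▷ and ⇒ are contained in ≅. Conversely, each instance of an equation is a step by (a) or (d), and a congruence inference is simulated one argument at a time. This proves the second assertion.

The relation ▷ is stable under well-typed substitution and context conversion. Induction on t ⇒ t′ then shows that σ ⇒ σ′ implies tσ ⇒ t′σ′. Consequently θ ⇒ θ′ implies rθ ⇒ rθ′ for each right-hand side r.

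*Claim.* If op(s̄) ▷ w and s̄ ⇒ s̄′, then op(s̄′) is a redex, and w ⇒ w′ whenever op(s̄′) ▷ w′.

No inner node of the skeleton is a proof, so (a) applies to none of them. Codes, abstractions, pairs, constructor spines and partial recursor spines are not redexes. Hence the skeleton survives, unless the redex is an application of a lift and that lift is contracted.

Suppose that the skeleton survives. Its leaves reduce, so they remain equal to what they were, and the conditions of Definition 3.1 persist. No other equation has a matching skeleton. Write w = rθ and w′ = rθ′. Then θ ⇒ θ′, by the reductions of the leaves and by (a) at the free metavariables. Hence w ⇒ w′.

In the remaining case the redex is app(A₀, B₀, ↑_n((x:A,Δ), f), a), and

w = ↑_n(Δ[a], app(A, ΠΔ.U_n, f, a)).

Here A ⇒ A′, Δ ⇒ Δ′, a ⇒ a′, and f ⇒ lam(A″,B″,b) with A″ ≅ A′ and B″ ≅ ΠΔ′.U_n. The lift becomes lam(A′, ΠΔ′.U_{n+1}, ↑_n(Δ′,b)). Its annotations are equal to those of the application, so op(s̄′) is a β-redex with contractum w′ = ↑_n(Δ′[a′], b[a′]). Clause (d) gives app(A, ΠΔ.U_n, f, a) ⇒ b[a′], and (c) gives w ⇒ w′. This proves the claim.

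The diamond property follows by induction on t. It is trivial for proofs and variables. Otherwise t = op(t̄), and for i = 1, 2 the i-th reduct is op(s̄ᵢ) or a contractum of it, where t̄ ⇒ s̄ᵢ. The induction hypothesis gives s̄ᵢ ⇒ s̄₃. If op(s̄₃) ▷ w, both reducts reduce to w, by (d) or by the claim. If op(s̄₃) is not a redex, then by the claim neither op(s̄ᵢ) is one, and both reduce to op(s̄₃). ∎

**Corollary 3.3 (Inversion).**

1. *Consider types of the forms U_n, Π(A,B), Σ(A,B), El₀ id(A,a,b), and El_n(D ā), where D is an inductive family and its spine has no lifts. Two equal types among these have the same form, including n and D, and equal components.*
2. *An equation of (X1)–(X4) applies, up to ≅, to every well-formed expression with the two head symbols of its left-hand side.*
3. *A type that erases to a sort, a Π-type or a Σ-type equals one of the form U_n, Π(A,B) or Σ(A,B), respectively, with the same erasure.*

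*Proof.* (1) The two types have a common reduct, and each listed form reduces only in its components. (2) The principal argument has both the type given by its own rule and the type required by the outer symbol. Uniqueness of types and (1) equate the annotations. For J they also equate both endpoints with the argument of refl. (3) Apply (X2) and then (X1). ∎

## 4 Elaboration

A kernel term can have several explicit forms, because its pairs and its uses of subsumption carry no annotations. The next lemma shows that the choice is immaterial.

**Lemma 4.1 (Coherence).** *In a fixed context, two types with the same erasure are equal. Two terms with the same type and the same erasure are equal.*

*Proof.* Say that terms s₁ : T₁ and s₂ : T₂ over Γ *agree* if:

- (A1) T₁ ≅ T₂ implies s₁ ≅ s₂;
- (A2) if Tᵢ ≅ U_{nᵢ} for both i, then n₁ = 0 exactly when n₂ = 0;
- (A3) if Tᵢ ≅ Π(Aᵢ,Bᵢ) for both i, then A₁ ≅ A₂.

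Agreement is invariant under ≅. A *frame* is a finite sequence of lifts, applications to given arguments, and projections. Two frames are *parallel* if, after deleting lifts, they perform the same eliminations and corresponding arguments agree.

We prove two statements by induction on a raw kernel term e. In both, Γ, Γ₁ and Γ₂ are arbitrary contexts, σᵢ is a well-typed substitution for Γᵢ over Γ, and σ₁(x) ≅ σ₂(x) for every variable x.

- (I) If tᵢ is a term over Γᵢ with erasure e, the frames R₁, R₂ are parallel, and both Rᵢ[tᵢσᵢ] are well typed, then these two terms agree.
- (II) If Aᵢ is a type over Γᵢ with erasure e, then A₁σ₁ ≅ A₂σ₂.

For (I), first move the outer lifts of tᵢ into Rᵢ. Corollary 3.3 justifies the rewritings below and determines which frames are possible. We leave σᵢ implicit.

*Applications and projections.* Move the elimination into the frames and apply (I) to its principal subterm. The frames remain parallel, by (I) for the argument with empty frames.

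*Variables, constants and J.* We first show t₁ ≅ t₂. This is immediate except for J_{vᵢ}(Aᵢ,aᵢ,Cᵢ,dᵢ,bᵢ,pᵢ). There, (A3) for the motives gives A₁ ≅ A₂, and (A1) gives a₁ ≅ a₂. Apply both motives to the same two fresh variables. Then (A2) gives v₁ = v₂, since both levels lie in {0,N}. Now (A1) equates the remaining arguments in turn.

Next traverse the frames, maintaining that both terms are iterated lifts of one term s. At an application, (X3) moves the lifts outside. Both arguments then have the domain of the type of s, so they are equal by (A1). At a projection there are no lifts, and the annotations are equal by inversion.

At the end we have ↑ᵏs and ↑ˡs. If k = l = 0, they agree. Otherwise s : ΠΔ.U_n with n ≥ 1, and the two types are ΠΔ.U_{n+k} and ΠΔ.U_{n+l}. Thus (A2) and (A3) hold. Equality of the types forces k = l, which gives (A1).

*Abstractions.* The domains are equal by (II). Move the initial lifts of each frame into the body by (X3). If nothing remains of the frames, (A2) is vacuous, (A3) holds, and (A1) follows from (I) for the body in the extended context. Otherwise both frames continue with an application. The two arguments have equal types, so they are equal. Contract the β-redexes, extend each σᵢ by its argument, and apply (I) to the body with the lifts and the remaining frames.

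*Pairs.* If the frames are empty, only (A1) is at issue. Inversion equates the annotations, and (I) equates the first components and then the second. Otherwise both frames start with the same projection. Contract it and apply (I) to the selected component.

*Reflexivity.* The frames are empty and (X6) applies.

*Codes.* The frames consist of lifts, which (X2) moves into the components. The case of a sort is immediate. For id, use (II) for the type and (I) for the endpoints. For Π and Σ, (II) equates the domains as types, so (I) applies to corresponding component codes in a common context. By (A2), the same components have level 0 on both sides. This gives (A2) for the codes themselves. If their levels coincide, they have the same symbol, and their components are equal by (II) and (A1).

For (II), if both types have the form El_n(a) with n ∈ {0,N}, use (A2) and (A1) from (I) for the same e. Otherwise e is a sort, a Π-type or a Σ-type. Apply Corollary 3.3(3) and then (II) to the components.

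The lemma is the case of identity substitutions and empty frames. ∎

**Lemma 4.2 (Simulation).** *If t is well formed and |t| reduces to e within the fragment, then t ≅ t′ for some t′ with |t′| = e. Hence types with erasures joinable within the fragment are equal, and so are such terms of a common type.*

*Proof.* By congruence it suffices to treat one step at the root, beneath any El and lifts. For β, move the lifts of the function into its body and use Corollary 3.3(2). That statement also covers the projections and J, and δ is (X5).

For ι, move the lifts out of both spines. None remains around the major premise, since its type is an applied inductive family. Beneath outer lifts, the term is now rec p̄ C m̄ ī (c p̄′ ā). By inversion for Π, the arguments are typed by the declared telescopes of rec and c. Compare the two types of the major premise. By inversion, c belongs to the same level instance of the family, p̄′ ≅ p̄, and ī equals the result indices of c at ā.

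By Lemma 4.1, the entries of the pattern context equal the corresponding telescope entries. Thus (p̄, C, m̄, ā) is a well-typed instantiation, and the term equals that instance of l. Reading the forced fields from ī gives an equal instantiation θ, and rθ erases to the kernel's reduct.

The last assertion follows by Lemma 4.1. ∎

**Proposition 4.3 (Elaboration).** *The items of a fragment have explicit forms as required in Section 3.1. Every K⁺-derivation of a typing or equality judgment within the fragment, with levels at most N, yields a derivable judgment of X that erases to its conclusion.*

*Proof.* Suppose first that the items have explicit forms, and use induction on the derivation. Write t* for an explicit form of t. By Lemma 4.1, the explicit contexts and types obtained from different premises are equal whenever their erasures coincide, so the premises can be combined.

Each term former is translated by its symbol, with annotations taken from the types of the premises through Corollary 3.3(3). In a Π- or Σ-code we lift the nonzero component levels to their maximum. In J we lift a motive of nonzero level to N. Joinability premises are handled by Lemma 4.2, proof irrelevance by (X6), and congruence rules by congruence.

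For a derivation of Γ ⊢ A ≤ B we prove that either A* ≅ B*, or

A* ≅ ΠΔ*.U_m and B* ≅ ΠΔ*.U_n with 1 ≤ m ≤ n, (†)

where Γ,Δ is the context of an instance of S-Cum in the derivation. The base rules give this directly, and S-Π prefixes an entry to Δ. In transitivity, inversion matches the two telescopes and the middle levels. Subsumption is therefore translated by conversion and, in case (†), by n − m lifts.

The items themselves are now treated in order, by applying this result to their derivations over the preceding items. For an ι-rule, move the lifts out of the two spines of l. Any remaining lifts that violate plainness surround a term whose type, up to ≅, already has the erasure required at that position. The two types are then equal by Lemma 4.1. Lifts change the type, by inversion, so there are none. ∎

## 5 The quotient by closed identities

Fix a signature S that declares irrel and a well-formed kernel context Θ. In this section all kernel judgments are over S and Θ, and *closed* means having free variables only in Θ.

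### 5.1 Identities between tuples

For instances ū, v̄ of a telescope Ξ, write ū ≈ v̄ if the identity type between their tuples, in the iterated Σ-type of Ξ, has a closed inhabitant.

**Lemma 5.1.** *Let Z be a type over Ξ.*

1. *The relation ≈ is an equivalence relation that contains componentwise conversion.*
2. *Every substitution between telescopes preserves ≈.*
3. *If ū ≈ v̄ and a : Z[ū], then (ū,a) ≈ (v̄,b) for some b : Z[v̄].*
4. *(ū,a) ≈ (ū,b) holds exactly when Id Z[ū] a b is inhabited.*
5. *Let f be a substitution from Ξ to Ξ′, and suppose Z ≡ Z′[f] for a type Z′ over Ξ′. If ū ≈ v̄ and (fū,a) ≈ (fv̄,b), then (ū,a) ≈ (v̄,b).*

*Proof.* Parts (1) and (2) follow from reflexivity, symmetry, transitivity and congruence for Id, since projections compute on explicit tuples. For (3), let b be the transport of a along the given identity, and prove the identity of the extended tuples by J.

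In (4), one direction is congruence. For the other, let w be the tuple of ū. By J, an identity between ⟨w,a⟩ and a pair s yields

Πe : Id w (fst s). Id (transport e a) (snd s).

The base case is axiom K. Now take s = ⟨w,b⟩ and e = refl w.

For (5), use (3) to choose b′ with (ū,a) ≈ (v̄,b′). By (2), (fū,a) ≈ (fv̄,b′). By (1) and (4), b′ and b are provably identical, so (v̄,b′) ≈ (v̄,b). ∎

### 5.2 Objects and their closures

A *context object* is a kernel context x₁:A₁, …, x_k:A_k in which each entry is marked 0 and typed in Prop, or marked 1 and typed in Sort (N+1). A *type object* Γ ⊢ A is a nonempty context object, viewed as its last entry over the preceding ones. A *term object* is a type object together with a term Γ ⊢ a : A. The *boundary* of a type or term object is obtained by deleting its last component.

The *closure* of Γ ⊢ a : A is the list of closed terms

(A₁, λx₁:A₁.A₂, …, λΓ.A, λΓ.a).

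It is an instance of the *generic telescope*

Y₁ : s₁, Y₂ : Y₁ → s₂, …, Y_{k+1} : Πx̄. s_{k+1}, z : Πx̄. Y_{k+1} x̄,

where the sorts sᵢ are given by the marks and xᵢ has type Yᵢ x₁ … x_{i−1}. Closures of type and context objects are initial segments of such lists.

**Definition 5.2.** Two objects are *equivalent*, written ∼, if they have the same generic telescope and their closures are related by ≈. Write [o] for the class of o.

Convertible objects with the same marks are equivalent. Equivalent objects have equivalent boundaries, by Lemma 5.1(2).

**Lemma 5.3.**

1. *If the boundary of o is equivalent to b, then o is equivalent to an object with boundary b.*
2. *Term objects Γ ⊢ a : A and Γ ⊢ a′ : A with the same boundary are equivalent exactly when Id (ΠΓ.A) (λΓ.a) (λΓ.a′) has a closed inhabitant.*

*Proof.* Part (2) is Lemma 5.1(4). For (1), Lemma 5.1(3) extends the closure of b by a closed term g, which need not be an abstraction. Apply Lemma 5.1(2) to the substitution that replaces the last variable z of the generic telescope by λx̄. z x̄. This substitution fixes the closure of o up to β. It sends the other instance to the closure of the object with boundary b and last component g x̄. ∎

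### 5.3 The model

A *model* is a category with families that has an operation for each symbol of X other than the constants, stable under substitution and satisfying (X1)–(X4) and (X6). An *interpretation* of a fragment assigns to each constant a closed element of the value of its type, so that the equations (X5) hold in their pattern contexts.

We use the standard soundness theorem for fully annotated syntax (Streicher 1991; Hofmann 1997). Under an interpretation, every well-formed expression t has a value ⟦t⟧ of the appropriate type, equal expressions have the same value, and morphisms of models preserve values. The proof is uniform in the symbols: define ⟦t⟧ partially by recursion on t, show that it commutes with substitution, and use induction on derivations.

**Proposition 5.4 (Quotient).** *The classes of objects form a model Q(S;Θ), whose operations are computed on representatives by erasure. Extending S or Θ, or substituting for Θ, induces a morphism of models.*

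*Proof.* Consider the rules for variables, for substituting a list of terms into a type or term, and for the symbols of X. Fix the lengths and marks of the contexts and the marks of the type arguments. Through erasure, each rule becomes a derivable rule of K on objects. In particular, U_n and El_N(a) are read in Sort (N+1), and a lift is an instance of subsumption.

List the premises of such a rule, beginning with the entries of the context. Each premise introduces one metavariable and has a boundary built from the earlier ones. A list of objects *fits* the rule if it has these boundaries up to conversion.

Replace each metavariable by a fresh function variable applied to the variables of its context. The types of the fresh variables form a telescope Ξ. A fitting list determines an instance of Ξ, consisting of the last components of its closures. Applying the rule to the fresh variables gives a substitution from Ξ to the generic telescope of the conclusion. Likewise, the boundary of each premise is given by a substitution from the preceding part of Ξ. On a fitting list these substitutions return the actual closures, up to β.

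Suppose that two fitting lists are equivalent entry by entry. Lemma 5.1(5), applied to one premise after another, relates their instances of Ξ by ≈. Lemma 5.1(2) then shows that their conclusions are equivalent. Moreover, any list of classes with the required boundaries has fitting representatives, chosen successively by Lemma 5.3(1). Each rule therefore induces a total operation on classes.

Take morphisms between contexts to be lists of classes of terms. The laws of a category with families, stability under substitution, and (X1)–(X4) hold on fitting representatives up to conversion. They therefore hold on classes.

For (X6), choose representatives Γ ⊢ p : P and Γ ⊢ q : P with a common boundary. Since ΠΓ.P is a proposition, irrel identifies λΓ.p with λΓ.q, and Lemma 5.3(2) applies.

Finally, weakening and substitution for Θ preserve ∼ and commute with all the rules. ∎

Function extensionality is ordinarily needed to make abstraction respect the quotient. Here it is not, because Γ,x:A ⊢ b and Γ ⊢ λx:A.b have the same closed abstraction.

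**Lemma 5.5 (Canonical interpretation).** *For a fragment of S, the assignment c ↦ [c] is an interpretation in Q(S;Θ). For every kernel derivation of Γ ⊢ t : A within the fragment, with levels at most N, the explicit form satisfies ⟦t\*⟧ = [Γ ⊢ t : A], where the marks are those of the explicit form.*

*Proof.* Assume the first assertion, and prove the second, together with its analogue for contexts, by induction on the derivation. By Lemma 4.1, the value does not depend on the explicit form chosen.

For a term former, the induction hypotheses say that the premises, including the redundant ones, are fitting representatives of the arguments of its symbol. The conclusion therefore represents its value. Inserted lifts leave the representing term unchanged. Conversion does not change the class.

For subsumption, the induction that proved (†) also works for ≡, by confluence in K. Thus either A ≡ B, or A ≡ ΠΔ.Sort m and B ≡ ΠΔ.Sort n, where Γ,Δ is the context premise of an instance of S-Cum. The induction hypothesis applies to that premise. Hence Γ,Δ and t are fitting representatives for the lifts, and the result is [Γ ⊢ t : B].

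The first assertion follows along the fragment, by applying the second to the preceding items. The explicit type of a constant has as its value the class of the declared type. The two sides of a rule have as their values the classes of two terms that are convertible in S. ∎

## 6 Conservativity and interpolation

A proof uses finitely many hypotheses. Append them to the relevant signatures as fresh axioms, and at the end replace those constants by variables. Both theorems thereby reduce to the case without hypotheses.

**Proof of Theorem 2.2.** Choose a fragment containing the K⁺-proof of φ and a kernel derivation of φ : Prop. By Proposition 4.3 and Lemma 4.1, X has a closed term of type El₀(φ*). Under the canonical interpretation in Q(S;·), this type has the value [φ]. The value of the term is thus the class of a closed kernel term whose type is equivalent to φ. Lemma 5.3(1) gives a closed kernel term of type φ. ∎

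**Proof of Theorem 2.3.** Choose a fragment containing the proof of φ and a kernel derivation of φ : Prop over S₂. Order it as F₀,F₁,F₂, according to whether an item comes from S₀, E₁ or E₂. For i = 1, 2, type and elaborate the items of Fᵢ over F₀ and the earlier items of Fᵢ alone.

*Construction of the interpolant.* Proceed through F₁, maintaining three objects:

- a kernel context Θ over S₀;
- an interpretation I, in Q(S₀;Θ), of F₀ and the items treated so far, which is canonical on F₀;
- a closed instance τ of Θ over S₁, whose induced morphism Q(S₀;Θ) → Q(S₁;·) sends I to the canonical interpretation.

Initially Θ is empty. Whenever Θ grows, I is carried along the induced morphism.

Suppose that the next item is a constant c : A. Choose a representative Â of the value of A* under I. Extend Θ by y : Â and put I(c) = [y]. By the invariant and Lemma 5.5, Â[τ] ∼ A. Lemma 5.3(1) gives a term of type Â[τ] that is equivalent to c. Take it as τ(y).

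Suppose that the next item is a rule l = r. Choose representatives Δ ⊢ l̂ : Â and Δ ⊢ r̂ : Â of the values of its sides, with a common boundary. Extend Θ by

e : Id (ΠΔ.Â) (λΔ.l̂) (λΔ.r̂).

By Lemma 5.3(2), I now satisfies the rule. The canonical interpretation satisfies it too, so the two representatives become equivalent under τ. Lemma 5.3(2) supplies τ(e).

When F₁ is exhausted, put

ψ := ΠP:Prop. (ΠΘ. P) → P.

By impredicativity, ψ is a sentence of S₀.

*S₁ proves ψ.* Given P and h : ΠΘ.P, apply h to τ.

*S₂ derives φ from ψ.* Work in Q(S₂;Θ). The image of I interprets F₀,F₁, and Lemma 5.5 interprets F₀,F₂ canonically. The two assignments agree on F₀, and no item of one branch mentions an item of the other. Together they therefore interpret the whole fragment.

The given proof elaborates to a closed term of type El₀(φ*). By Lemma 4.1 we may take φ* over F₀,F₂, so this type has the value [φ]. Lemma 5.3(1) yields a kernel term Θ ⊢ t : φ over S₂. For h : ψ, the term h φ (λΘ.t) proves φ. ∎

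Write ⊥ for ΠP:Prop.P, and call a theory *consistent* if it does not entail ⊥.

**Corollary 6.1 (Merges).** *Let the signatures and the sets Φ₁, Φ₂ be as in Theorem 2.3.*

1. *The merge (S, Φ₁ ∪ Φ₂) is inconsistent exactly when some sentence of S₀ is proved by (S₁,Φ₁) and refuted by (S₂,Φ₂).*
2. *If (S₁,Φ₁) is conservative over a theory (S₀,Φ₀) with Φ₀ ⊆ Φ₂, then the merge is conservative over (S₂,Φ₂).*

*Proof.* For (1), apply Theorem 2.3 to ⊥; the converse is immediate. For (2), the interpolant of any consequence in S₂ already follows from Φ₀. ∎

Will (2026, §2.8) reports that the implemented checker uses a rule PI-Refl, which gives refl r the type Id P p q for any proofs p, q, r of P. This rule breaks subject reduction.

**Corollary 6.2.** *Over a signature of K that declares irrel, K with PI-Refl proves exactly the kernel sentences that K proves. In particular, it is consistent over that signature whenever K is.*

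*Proof.* In K⁺, congruence gives Id P r r ≐ Id P p q, so PI-Refl is derivable. Apply Theorem 2.2. ∎

## 7 Limits

The interpolant depends on the level instances that the proof uses. It cannot in general be chosen once for all conclusions.

**Proposition 7.1 (No uniform interpolant).** *Assume that K with irrel alone is consistent. There are signatures S₀ ⊆ S₁, both declaring irrel, such that no sentence of S₀ provable in S₁ entails, over S₀, all the sentences of S₀ provable in S₁.*

*Proof.* Let S₀ declare irrel and a polymorphic axiom R.{u} : Prop, and let S₁ add r.{u} : R.{u}. Suppose that ψ is such a sentence. Its proof over S₁ omits some instance r.{n}. Since ψ entails R.{n} over S₀, there is a derivation of R.{n} that omits r.{n}. In that derivation, replace R.{n} by ⊥. For m ≠ n, replace R.{m} by ⊥ → ⊥ and r.{m} by the identity function. These constants have no computation rules, so the result derives ⊥ from irrel alone. ∎

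**The axiom.** Some hypothesis of proof irrelevance is necessary in Theorem 2.2, since K⁺ proves the type of irrel. Whether Theorem 2.3 holds without it for proofs in K is not decided here.

**Scope.** Theorem 2.3 concerns extensions of environments, not arbitrary signature morphisms. Neither theorem covers the records, joins and singletons of Will's Chapter 5. K⁺ contains neither the η-rules nor the quotients of Lean.
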